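# Step Counts of Conjugate Gradient and Quasi-Newton Methods on a Singular Problem and Its Regularizations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Davidon-Fletcher-Powell method with exact line searches, or equivalently the preconditioned conjugate gradient method, is applied to a solvable singular quadratic problem of rank $m$ and to all of its Tikhonov regularizations. The starting point and the positive definite initial matrix are the same for all runs, and arithmetic is exact. The functions which can occur as the number of steps versus the regularization parameter are characterized by inequalities of Gale-Ryser type. Each occurs for every Hessian of rank $m$ with simple positive eigenvalues, given a suitable linear term, starting point, and initial matrix arbitrarily near the identity.

This yields the best possible replacement for a comparison property stated by Cheng and Powers. For $1\le k<m$, termination within $k$ steps on $2k+1$ regularized problems still permits $m$ steps on the singular problem, whereas $2k+2$ such problems force fewer than $2k$ steps. A bound of $k$ steps is forced if and only if there are more than $(k+1)(k+2)/2$ of them. For Hilbert space Hessians with closed range, R-superlinear convergence on a compact set of positive regularization parameters always carries over to the singular problem if and only if the set has positive logarithmic capacity.

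## 1. Introduction

A singular quadratic problem is often replaced by a nonsingular one, obtained by adding a multiple of the identity to its Hessian $Q$. Cheng and Powers [1] argued that the conjugate gradient (CG) and Davidon-Fletcher-Powell (DFP) methods gain no speed from this replacement. They proved that these methods terminate in at most $m=\operatorname{rank}Q$ steps. They also stated (Property 4.2 of Ref. 1) that termination in $k$ steps with Hessian $Q+\eta^{-1}I$ implies termination in at most $k$ steps with Hessian $Q$.

For a single value of $\eta$ the second statement fails, as a small example in Section 3 shows. There is nevertheless a relation among the step counts for different values of $\eta$. What is this relation, and how many regularized problems must be solved quickly before anything follows for the singular problem?

Without preconditioning and from the starting point zero, all the regularized problems share the same Krylov spaces, a fact exploited by Frommer and Maass [2]. This invariance is lost under general preconditioning [3], that is, for the general DFP initial matrix allowed in Ref. 1. The closest inverse results known to us concern one linear system. Greenbaum, Pták and Strakoš [4] showed that any nonincreasing convergence curve is possible for GMRES. Matalon and Spillane [5] prescribed several curves simultaneously, for different inner products or for left and right preconditioning, with all runs terminating at the same step. For families of operators, Aupetit's scarcity theorem [6] says that an analytic family has finite spectrum either everywhere or only on a parameter set of capacity zero. None of these results determines how the step count can vary with $\eta$.

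The purpose of this paper is to determine that variation completely. Section 2 formulates the problem. Section 3 characterizes the possible step counts by inequalities like those of Gale [7] and Ryser [8] for matrices of zeros and ones. Section 4 derives the sharp comparison between the singular and regularized problems, gives an explicit extremal example, and treats approximate termination and superlinear convergence.

## 2. Problem Formulation and Step Counts

Consider the singular quadratic problem (SQP) of minimizing

$$f(x)=\tfrac12\langle x,Qx\rangle+\langle x,w\rangle ,\qquad x\in R^n, \tag{2.1}$$

where $Q=Q^T\ge0$ has rank $m$, $1\le m<n$, and $w$ belongs to the range $R(Q)$. We write the regularized problems as

$$f_t(x)=(1-t)f(x)+\tfrac t2\|x\|^2,\qquad 0\le t\le1. \tag{2.2}$$

The SQP is the case $t=0$. For $0<t<1$, $f_t$ is a positive multiple of the associated nonsingular problem of Ref. 1 with $\eta=(1-t)/t$. The multiple does not affect the iterates.

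Fix a starting point $x_0$ and a matrix $H=H^T>0$. To each $f_t$ apply the DFP method with exact line searches and $H_0=H$. The Hessian and initial gradient are

$$Q_t=(1-t)Q+tI,\qquad g(t)=(1-t)(Qx_0+w)+tx_0 .$$

In the variables $H^{-1/2}x$ they become

$$M(t)=H^{1/2}Q_tH^{1/2},\qquad b(t)=H^{1/2}g(t), \tag{2.3}$$

and the DFP iterates become those of the CG method [9, 10]. For $t=0$ the gradients and steps remain in $R(M(0))$, where $M(0)$ is positive definite.

For real $t$ define

$$\nu(t)=\dim\operatorname{span}\{M(t)^ib(t):i\ge0\},\qquad \rho_j(t)=\min_\pi\|\pi(M(t))b(t)\|,$$

where $\pi$ ranges over the monic polynomials of degree $j$. By similarity, $\nu(t)$ is also the dimension of the Krylov space generated by $Q_tH$ and $g(t)$.

For $0\le t\le1$ let $r_j(t)=H^{1/2}\nabla f_t(x_j)$ be the transformed gradient at the $j$th iterate, taken to be zero after termination. The following facts about CG are standard [11, 12].

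**Property 2.1:** For $0\le t\le1$ the method minimizes $f_t$ in exactly $\nu(t)$ steps. Suppose the nonzero spectrum of $M(t)$ lies in $[\mu,\Lambda]$, $\mu>0$. For $j\le\nu(t)$ the polynomial $\pi_j$ attaining $\rho_j(t)$ has its zeros in $[\mu,\Lambda]$, and $r_j=\pi_j(M)b/\pi_j(0)$. Hence, for all $j$,

$$\Lambda^{-j}\rho_j\le\|r_j\|\le\mu^{-j}\rho_j,\qquad \rho_{j+1}\le\Lambda\rho_j. \tag{2.4}$$

Examples can be specified directly in the form (2.3).

**Property 2.2:** Let a symmetric matrix $M(t)$ and a vector $b(t)$ be affine in $t$. Suppose that $M(1)>0$, that $M(0)\ge0$ has rank $m$, and that $b(0)\in R(M(0))$. Then $M$ and $b$ arise from an SQP through (2.3).

**Proof:** Take $H=M(1)$, $Q=H^{-1/2}M(0)H^{-1/2}$, $x_0=H^{-1/2}b(1)$, and $w=H^{-1/2}b(0)-Qx_0$. Then $w\in R(Q)$, and (2.3) holds at $t=0$ and $t=1$, hence for all $t$. ∎

## 3. The Main Characterization Theorem

Write $a_+=\max(a,0)$ and

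$$c_i=\min(i,m+1).$$

The restrictions on $\nu$ come from counting the zeros of the exterior product

$$W_j(t)=b\wedge Mb\wedge\cdots\wedge M^{j-1}b, \tag{3.1}$$

whose components are the $j\times j$ minors of the Krylov matrix. It is a polynomial in $t$ of degree at most $j(j+1)/2$. By Gram-Schmidt orthogonalization,

$$\|W_j\|=\rho_0\rho_1\cdots\rho_{j-1}. \tag{3.2}$$

The product (3.1) is unchanged if each $M^ib$ is replaced by $p_i(M)b$, where $p_i$ is monic of degree $i$. In particular, if $\pi$ is monic of degree $k<j$ and $u(t)=\pi(M(t))b(t)$, then

$$W_j=b\wedge\cdots\wedge M^{k-1}b\wedge u\wedge Mu\wedge\cdots\wedge M^{j-k-1}u. \tag{3.3}$$

**Property 3.1:** We have $\nu(0)\le m$. If $\nu(t)\ge j$ for some real $t$, then

$$\sum_{t\in R}\,(j-\nu(t))_+\le c_1+\cdots+c_j. \tag{3.4}$$

**Proof:** The first statement is the bound of Ref. 1. It holds because the Krylov space at $t=0$ lies in $R(M(0))$.

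By hypothesis $W_j\not\equiv0$. Suppose $\nu(t_0)=k<j$, and choose $\pi$ monic of degree $k$ so that $u(t_0)=0$. Each of the last $j-k$ factors in (3.3) is divisible by $t-t_0$. Thus $W_j$ has a zero of order at least $j-k$ at $t_0$. This proves (3.4) for $j\le m$.

For $j>m$ we improve the estimate at $t_0=0$, where $k=\nu(0)\le m$. As $t\to0$, all but $m$ eigenvalues of the symmetric matrix $M(t)$ are $O(t)$. Let $\chi_t$ be the monic polynomial whose zeros are the other $m$ eigenvalues. Then $\|M^i\chi_t(M)\|=O(t^i)$ for $i\ge0$. Since $b(0)=M(0)v$ for some $v$, we have $b(t)=M(t)v+O(t)$, and so

$$M^i\chi_t(M)b=O(t^{i+1}).$$

Replace the last $j-m$ factors of (3.3) by these vectors, $i=0,\dots,j-m-1$. The order of the zero of $W_j$ at $0$ is then seen to be at least

$$(m-k)+\sum_{i=1}^{j-m}i=(j-k)+\sum_{i=1}^j(i-c_i).$$

The orders of all the zeros add to at most $\sum_{i=1}^j i$, which gives (3.4). ∎

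**Definition 3.1:** A function $\bar\nu:[0,1]\to\{0,1,\dots,n\}$ with maximum $N$ is *admissible* if $\bar\nu(0)\le m$ and

$$\sum_{0\le t\le1}(j-\bar\nu(t))_+\le\sum_{i=1}^j\min(i,m+1),\qquad j=1,\dots,N. \tag{3.5}$$

In particular, an admissible function equals $N$ at all but finitely many points.

**Theorem 1:** Let $1\le m<n$.

(i) For every SQP of rank $m$, every $x_0$, and every $H=H^T>0$, the step count $\nu$ on $[0,1]$ is admissible.

(ii) Let $Q=Q^T\ge0$ be any matrix of rank $m$ whose positive eigenvalues are simple. For every admissible $\bar\nu$ and every $\varepsilon>0$ there exist $w\in R(Q)$, $x_0$, and $H=H^T>0$ with $\|H-I\|<\varepsilon$ such that $\nu(t)=\bar\nu(t)$ for all $t\in[0,1]$.

**Proof:** Part (i) follows from Property 3.1. Part (ii) is proved in Appendix A. There the inequalities (3.5) are used to assign to each of $N$ eigenvalues the parameter values at which it is to be absent from the initial gradient. The assignment is first realized with a triangular matrix in place of $H$. The implicit function theorem and a diagonal scaling then make this matrix symmetric. ∎

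**Remark 3.1:** The locations of the exceptional values in $(0,1]$ play no role in (3.5). For $N\le m$, the count can be $N-1$ at any $N(N+1)/2$ prescribed values of $t$ and $N$ elsewhere.

**Remark 3.2:** The usual choices of starting point are included. The condition $x_0=0$ is equivalent to $\nu(1)=0$. A warm start at a minimizer of $f_{t_0}$ is equivalent to $\nu(t_0)=0$.

**Remark 3.3:** The case $H=I$ is much more rigid. For $t<1$, $\nu(t)$ is then the number of eigenspaces of $Q$ in which $g(t)$ has a nonzero component. Let $N$ be the number of components which are not identically zero. Each vanishes at most once, so

$$\sum_{0\le t<1}(N-\nu(t))\le N .$$

Thus if $\nu\le k$ at $s\ge2$ points of $(0,1)$, then $\nu(0)\le sk/(s-1)$. Theorem 2 below shows that this bound can fail for $H$ arbitrarily near $I$.

**Example:** Take $H=I$ and the matrix and starting point used in the examples of Ref. 1, with a different linear term:

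$$Q=\begin{bmatrix}1&0&1\\0&1&0\\1&0&1\end{bmatrix},\qquad x_0=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad w=\begin{bmatrix}0\\-2\\0\end{bmatrix}.$$

For $\eta=1$ the initial gradient $(Q+I)x_0+w=[3\ \ 0\ \ 3]^T$ is an eigenvector, and one step suffices. The initial gradient of the SQP is $[2\ \ {-1}\ \ 2]^T$, and two steps are needed. Hence Property 4.2 of Ref. 1 fails for a single $\eta$. Its proof assumes that an eigenvector absent from the regularized gradient is also absent from the singular one, which is not the case here.

## 4. Comparison of the Singular and Regularized Problems

Theorem 1 determines exactly what the step counts of finitely many regularized problems imply for the SQP.

**Theorem 2:** Let $1\le k<m$, and let $t_1,\dots,t_s$ be any distinct points of $(0,1)$. Let $K$ be the largest value of $\nu(0)$ over all SQPs of rank $m$, all $x_0$, and all $H>0$ for which $\nu(t_i)\le k$, $i=1,\dots,s$. Then:

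(i) If $s\le2k+1$, then $K=m$.

(ii) If $s\ge2k+2$, then $K=\min\{m,K_0\}$, where

$$K_0=\Big\lfloor s-\tfrac12-\sqrt{(s-\tfrac12)^2-2sk}\,\Big\rfloor<2k. \tag{4.1}$$

(iii) $K=k$ if and only if $s>(k+1)(k+2)/2$.

The value $K$ is attained for every $Q$ of rank $m$ with simple positive eigenvalues, with $H$ arbitrarily near $I$.

**Proof:** Put $\psi(j)=j(j+1)/2-s(j-k)$. By Theorem 1(i), $\psi(j)\ge0$ for all integers $k<j\le\nu(0)$. Conversely, suppose $k\le N\le m$ and $\psi(j)\ge0$ for all integers $k<j\le N$. The function equal to $k$ at the $t_i$ and to $N$ elsewhere is admissible, so Theorem 1(ii) realizes it. Hence $K$ is the largest such $N$.

If $s\le2k+1$, then $2\psi(j)\ge(j-2k)(j-2k-1)\ge0$ for all integers $j>k$, which proves (i). If $s\ge2k+2$, then $\psi(k)>0$ and $\psi(2k)\le-k<0$. The smaller zero of the convex quadratic $\psi$ therefore lies in $(k,2k)$. Its integer part is $K_0$, and $\psi(K_0+1)<0$. This proves (ii). Finally, $K=k$ if and only if $\psi(k+1)<0$, which is (iii). ∎

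For instance, let $k=10$. Termination within ten steps on 21 regularized problems does not improve the bound $m$ for the SQP. With 22 problems the SQP needs at most 16 steps, and 67 problems are required to guarantee ten.

**Remark 4.1:** If $x_0=0$ is imposed, Remark 3.2 replaces $\psi(j)$ by $\psi(j)-j$. The same proof gives $K=m$ for $s\le2k-1$, $K<2k$ for $s\ge2k$, and $K=k$ if and only if $s>k(k+1)/2$.

The construction of Appendix A uses gradients with components of very different sizes. The next example shows that the effect in Theorem 2(i) is not confined to negligible residuals. For suitable $t_i$, the SQP can converge at the worst-case CG rate.

**Example:** Let $k\ge1$, $s=2k+1\le m$, and $0<\theta<1$. Let $J$ be the $m\times m$ matrix with ones next to the diagonal and zeros elsewhere. Let $C$ have entry $1$ where $i+j=s+1$, entry $-1$ where $i+j=s-1$, and zeros elsewhere. Both are symmetric with norm at most $2$. Define

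$$A=(\theta+\theta^{-1})I+J,\qquad B=(2s+3)I-sJ+C,$$

$$M(t)=(1-t)A+tB,\qquad b(t)=(1-t)e_1-t(se_1+e_{s-1}).$$

Then $A,B>0$. Append one uncoupled coordinate on which $M(t)=t$ and $b(t)=0$. By Property 2.2 this defines an SQP of rank $m$ in $R^{m+1}$.

Let $\alpha$ be any of the $s$ angles $(2i-1)\pi/(2s)$, $i=1,\dots,s$. Since $|\cot\alpha|<s$, the equation $(1-t)/t=s+\cot\alpha$ defines $s$ distinct points $t\in(0,1)$. At such a point, $M(t)$ is a linear combination of $I$ and $X=J\cos\alpha+C\sin\alpha$, and $b(t)$ is a multiple of $v_1$, where

$$v_l=e_l\cos l\alpha-e_{s-l}\sin l\alpha,\qquad e_0=0,\quad v_0=0 .$$

For $1\le l\le s-1$ we have $Je_l=e_{l+1}+e_{l-1}$ and $Ce_l=e_{s-l+1}-e_{s-l-1}$. The addition formulas therefore give

$$Xv_l=v_{l+1}+v_{l-1},\qquad l=1,\dots,k.$$

Since $\cos s\alpha=0$, we also have $v_{k+1}=\pm v_k$. Thus $\operatorname{span}\{v_1,\dots,v_k\}$ is invariant, and each of these $2k+1$ regularized problems is solved in at most $k$ steps.

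At $t=0$ we have the familiar tridiagonal worst-case problem (see, e.g., Ref. 13). For $j<m$, $\rho_j=1$ and $|\pi_j(0)|$ is the leading $j\times j$ minor of $A$. Hence

$$\|r_j(0)\|=\frac{(1-\theta^2)\,\theta^j}{1-\theta^{2j+2}},\qquad 0\le j<m. \tag{4.2}$$

The condition number of $A$ is less than $\kappa=(1+\theta)^2/(1-\theta)^2$, and $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is the classical Chebyshev factor.

One more regularized problem rules out such behavior, even if termination is only approximate. In the next statement $M$ and $b$ are normalized by constant factors.

**Property 4.1:** Let $k\ge1$ and $s\ge2k+2$, let $t_1,\dots,t_s\in(0,1)$ be distinct, and let $K_0$ be given by (4.1). Suppose $\|M(t)\|\le1$ and $\|b(t)\|\le1$ on $[0,1]$, and let $\mu$ be the smallest positive eigenvalue of $M(0)$. If $\|r_k(t_i)\|\le\delta$ for all $i$, then

$$\|r_{K_0}(0)\|\le\Gamma\,\mu^{-K_0}\,\delta^{1/(K_0+1)},$$

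where $\Gamma$ depends only on $k$ and the $t_i$, and not on $m$ or $n$.

**Proof:** Put $j=K_0+1$, so that $s(j-k)>j(j+1)/2$. All implied constants depend only on $k$ and the $t_i$. Fix $i$. By Property 2.1 there is a monic $\pi$ of degree $k$, with zeros in $[0,1]$, such that $u=\pi(M)b$ satisfies $\|u(t_i)\|\le\min(\delta,1)$. (If $\nu(t_i)<k$, multiply the terminating polynomial by a power of its variable.)

Substitute $u(t)=u(t_i)+(t-t_i)\tilde u(t)$ in (3.3) and expand. The term containing only $\tilde u$ is divisible by $(t-t_i)^{j-k}$. Every other term is a polynomial with coefficients of norm $O(\delta)$. Hence the derivatives of $W_j$ at $t_i$ of order less than $j-k$ are $O(\delta)$.

The number of these data, $s(j-k)$, exceeds the degree of $W_j$. Hermite interpolation thus gives $\|W_j(0)\|=O(\delta)$. Since $\rho_l(0)$ is nonincreasing in $l$, (3.2) gives $\rho_{j-1}(0)^j=O(\delta)$, and (2.4) completes the proof. ∎

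Finally, consider (2.1) in a real Hilbert space. Assume that $Q\ge0$ is bounded and self-adjoint with closed range, that $w\in R(Q)$, and that $H$ is bounded, self-adjoint and coercive. The reduction to CG and the bounds (2.4) remain valid, but termination is no longer to be expected. We say that convergence on $f_t$ is *R-superlinear* if $\|r_j(t)\|^{1/j}\to0$.

**Theorem 3:** Let $E\subset(0,1]$ be nonempty and compact.

(i) Suppose $E$ has positive logarithmic capacity. If convergence is R-superlinear for every $t\in E$, then it is R-superlinear for every $t\in[0,1]$, including $t=0$.

(ii) Suppose $E$ has capacity zero. Then there are data as above, with $Q$ singular, for which convergence is R-superlinear for every $t\in E$, while $\|r_j(0)\|\ge(\tfrac15\min E)^j$ for all $j$.

**Proof:** See Appendix B. (Part (i) adapts the idea of the scarcity theorem [6] to a single starting vector. The connection between superlinear convergence and the capacity of a *spectrum* is classical [14]. Here the capacity is that of a set of regularization parameters.) ∎

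## 5. Concluding Remarks

The step counts of the DFP and preconditioned CG methods along a regularization path are restricted by the rank bound of Ref. 1 and the inequalities (3.5). For Hessians with simple positive eigenvalues there is no other restriction. The singular problem therefore need not be easier than a given regularization. Its count is controlled once $2k+2$ regularized problems terminate within $k$ steps, and for $m\ge2k$ this number cannot be reduced. For R-superlinear convergence in Hilbert space, logarithmic capacity takes the place of the number of problems.

For a fixed Hessian with repeated positive eigenvalues, (3.5) remains necessary, but sufficiency is not claimed. Rounding errors and Powell's derivative-free method have not been considered.

## Appendix A. Proof of Theorem 1(ii)

If $N=0$, take $w=x_0=0$ and $H=I$. Assume $N\ge1$. Choose orthonormal coordinates in which $Q=\operatorname{diag}(q_i)$, with $q_1,\dots,q_m$ distinct and positive and $q_i=0$ for $i>m$. We work in the first $N$ coordinates. On the others, $H$ will be the identity and $g(t)$ will be zero.

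The diagonal entries of $Q_t$ are $d_i(t)=(1-t)q_i+t$. If $q_i\ne q_j$, then $d_i$ and $d_j$ agree only at $t=1$, where they equal $1$. In particular they have no common zero.

**Lemma A.1:** There are sets $Z_1,\dots,Z_N\subset[0,1]$ such that $|Z_i|\le c_i$, $0\in Z_i$ for $i>m$, and each $t\in[0,1]$ belongs to exactly $N-\bar\nu(t)$ of the sets.

**Proof:** We use Gale's flow argument [7]. Let $k_0=\bar\nu(0)\le m$, and put $0$ in $Z_i$ exactly when $i>k_0$. The room left in $Z_i$ is $c_i'=i$ for $i\le k_0$, and $c_i'=\min(i-1,m)$ for $i>k_0$. These numbers are nondecreasing, and (3.5) becomes

$$\sum_{t>0}(j-\bar\nu(t))_+\le c_1'+\cdots+c_j'. \tag{A.1}$$

Form a network with a node for each of the finitely many $t>0$ having $a_t=N-\bar\nu(t)>0$, and a node for each index $i$. Join the source to $t$ with capacity $a_t$, each $t$ to each $i$ with capacity $1$, and $i$ to the sink with capacity $c_i'$. A cut with $j$ index nodes on the source side has capacity at least

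$$c_1'+\cdots+c_j'+\sum_t\min(a_t,N-j).$$

Since $a_t-\min(a_t,N-j)=(j-\bar\nu(t))_+$, this is at least $\sum_ta_t$ by (A.1). The max-flow min-cut theorem gives an integral flow saturating all arcs from the source. Put $t$ in $Z_i$ when the arc from $t$ to $i$ carries flow. ∎

Enlarge each $Z_i$ to exactly $c_i$ points by adding real numbers outside $[0,1]$ which are not zeros of any $d_l$. Let $Z=\bigcup Z_i$, and fix $t_*\in(0,1)\setminus Z$. Put $p_i=\min(i-1,m)$, so that $c_i=p_i+1$.

Choose positive numbers $h_i$ with $|h_i-1|<\varepsilon/2$ such that the affine functions $\lambda_i(t)=h_id_i(t)$ satisfy the following conditions.

(a) For $j\le p_i$, the function $\lambda_i-\lambda_j$ has degree exactly one. Its zero is denoted by $t_{ij}$. For each $i$ the numbers $t_{i1},\dots,t_{ip_i}$ are distinct.

(b) At each nonzero $z\in Z\cup\{t_*\}$ the $N$ numbers $\lambda_i(z)$ are distinct. The positive numbers $\lambda_i(0)$, $i\le\min(m,N)$, are also distinct.

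This is possible because, when the $h_i$ are chosen in order, each condition excludes only finitely many values of $h_i$. For the degree condition, $q_i\ne q_j$, so the slopes $1-q_i$ and $1-q_j$ are not both zero. An equality $t_{il}=t_{ij}$ with $l<j\le p_i$ would require $h_id_i(t_{jl})=\lambda_j(t_{jl})$, whose right side is nonzero because $d_j$ and $d_l$ have no common zero. In (b), the values of $d_i$ involved are nonzero. Note that (b) implies $t_{ij}\notin Z$.

Let $L$ be lower triangular with diagonal entries $h_i$, free entries $L_{ij}$ for $j\le p_i$, and zeros elsewhere. Let $\gamma(t)$ be a vector of affine functions, subject to $\gamma_i(0)=0$ for $i>m$. The entries $L_{ij}$, $j\le p_i$, and the free coefficients of $\gamma_i$ will be called the *parameters of row $i$*.

The vector $y(\lambda,t)=(\lambda I-Q_tL)^{-1}\gamma(t)$ is given by forward substitution:

$$y_i=\frac{u_i}{\lambda-\lambda_i(t)},\qquad u_i(\lambda,t)=\gamma_i(t)+d_i(t)\sum_{j\le p_i}L_{ij}\,y_j(\lambda,t). \tag{A.2}$$

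By induction, $y_j$ is a polynomial of total degree at most $j$ divided by $\prod_{l\le j}(\lambda-\lambda_l(t))$. Therefore

$$\varphi_i(t):=u_i(\lambda_i(t),t)=\frac{P_i(t)}{\prod_{j\le p_i}(\lambda_i(t)-\lambda_j(t))}, \tag{A.3}$$

where $P_i$ is a polynomial of degree at most $c_i$. It depends only on the parameters of rows $1,\dots,i$, and it is linear in those of row $i$. For $i>m$ we have $P_i(0)=0$, because $\gamma_i(0)=d_i(0)=0$.

Let $\mathcal P_i$ be the space of polynomials of degree at most $c_i$, required to vanish at $0$ if $i>m$.

**Lemma A.2:** The parameters can be chosen so that $P_i(t)=\prod_{z\in Z_i}(t-z)$ for all $i$. With the earlier rows so chosen, the map from the parameters of row $i$ to $P_i\in\mathcal P_i$ is a linear isomorphism.

**Proof:** We use induction on $i$. The desired polynomial belongs to $\mathcal P_i$, so it suffices to prove the second statement. Both spaces have dimension $i+1$ if $i\le m$, and dimension $m+1$ if $i>m$. Thus only injectivity must be shown.

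Suppose $\varphi_i\equiv0$, and suppose $j\le p_i$ is the largest index with $L_{ij}\ne0$. By (a), the functions $y_l(\lambda_i(t),t)$ with $l<j$ are regular at $t_{ij}$. So is $u_j(\lambda_i(t),t)$, and its value there is $\varphi_j(t_{ij})$. This value is nonzero by the induction hypothesis, since $t_{ij}\notin Z_j$. Hence $y_j(\lambda_i(t),t)$ has a pole at $t_{ij}$.

Moreover $d_i(t_{ij})\ne0$, since otherwise $d_j(t_{ij})$ would vanish too. By (A.2), $\varphi_i$ has a pole, which is a contradiction. Thus all the free entries $L_{ij}$ vanish, and then $\gamma_i=\varphi_i=0$. ∎

The numbers $\varphi_i(z)$ are eigencomponents of $\gamma(z)$. To see this, suppose $\lambda_i(z)$ is a simple eigenvalue of the triangular matrix $Q_zL$. It has a left eigenvector $\ell$ with $\ell_i=1$ and later entries zero, and a right eigenvector $v$ with $v_i=1$ and earlier entries zero. Then $\ell^Tv=1$, and the residue of $y(\cdot,z)$ at $\lambda_i(z)$ is $v\,\ell^T\gamma(z)$. Comparing the $i$th component with (A.2) gives

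$$\ell^T\gamma(z)=\varphi_i(z). \tag{A.4}$$

We now perturb $L$ so that a diagonal scaling makes it symmetric. Let $\xi$ be the vector of all the parameters, and $\xi^0$ the choice made in Lemma A.2. Define $L(\xi,\sigma)$ by giving $L$ the upper triangular entries

$$L_{ji}=\sigma^{2(i-j)}L_{ij},\qquad j<i. \tag{A.5}$$

Consider all pairs $(i,z)$ with $z\in Z_i$, except those with $z=0$ and $i>m$. For each pair, $\lambda_i(z)$ is a simple eigenvalue of $Q_zL(\xi^0,0)$ by (b). Near $(\xi^0,0)$ it continues to a simple real eigenvalue of $Q_zL(\xi,\sigma)$, with a smooth left eigenvector $\ell_{i,z}$ whose $i$th entry is $1$. Set

$$F_{i,z}(\xi,\sigma)=\ell_{i,z}(\xi,\sigma)^T\gamma(z).$$

By (A.4), $F_{i,z}(\xi,0)=\varphi_i(z)$. Hence $F(\xi^0,0)=0$, and the Jacobian $\partial F/\partial\xi$ at this point is block triangular with respect to the row index $i$. Its diagonal blocks are surjective by Lemma A.2. Indeed, a polynomial in $\mathcal P_i$ can take arbitrary values on the $c_i$ points of $Z_i$, apart from the excluded point $0$ when $i>m$. The Jacobian is therefore surjective. By the implicit function theorem, for all small $\sigma>0$ there is a solution of

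$$F(\xi(\sigma),\sigma)=0,\qquad \xi(\sigma)\to\xi^0\ \text{ as }\sigma\to0. \tag{A.6}$$

With these parameters, define

$$S=\operatorname{diag}(\sigma,\sigma^2,\dots,\sigma^N),\qquad H=SL(\xi(\sigma),\sigma)S^{-1},\qquad g(t)=S\gamma(t).$$

By (A.5), $H_{ij}=H_{ji}=\sigma^{i-j}L_{ij}$ for $j<i$. Thus $H$ is symmetric and tends to $\operatorname{diag}(h_i)$. For small $\sigma$ it is positive definite and $\|H-I\|<\varepsilon$.

Extend $H$ and $g$ to $R^n$ as described at the outset, and set $x_0=g(1)$ and $w=g(0)-Qx_0$. Since $\gamma_i(0)=0$ for $i>m$, we have $w\in R(Q)$. The initial gradient of $f_t$ is then $g(t)$.

It remains to compute $\nu$. Since $S$ commutes with $Q_t$, $\nu(t)$ is the dimension of the Krylov space of $Q_tL(\xi(\sigma),\sigma)$ and $\gamma(t)$ in $R^N$.

Let $a(t)$ be the number of sets $Z_i$ containing $t$. By (A.6), for $t\ne0$ there are $a(t)$ independent left eigenvectors which annihilate $\gamma(t)$. The same holds at $t=0$ when we include the coordinate vectors $e_i$, $m<i\le N$. These are left eigenvectors with eigenvalue zero, they annihilate $\gamma(0)$, and the other eigenvalues involved are distinct and positive. A left eigenvector which annihilates $\gamma(t)$ annihilates its Krylov space, so

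$$N-\nu(t)\ge a(t)\qquad\text{for all real }t. \tag{A.7}$$

At $(\xi^0,0)$ and $t=t_*$, all eigenvalues are simple and all the components (A.4) are nonzero. The Krylov determinant is therefore nonzero, and it remains so for small $\sigma$. Hence $\nu(t_*)=N$, and Property 3.1 with $j=N$ gives

$$\sum_{t\in R}(N-\nu(t))\le c_1+\cdots+c_N=\sum_{t\in R}a(t).$$

Equality must then hold in (A.7) for every $t$. On $[0,1]$ we have $a(t)=N-\bar\nu(t)$, so $\nu=\bar\nu$. ∎

## Appendix B. Proof of Theorem 3

We use three facts about the logarithmic capacity of compact sets $F\subset[0,1]$ (Ref. 15, Chapter 5).

(P1) If compact sets $F_l$ increase to $F$, then $\operatorname{cap}F_l\to\operatorname{cap}F$.

(P2) If $\operatorname{cap}F>0$ and $P$ is a polynomial of degree at most $d$, then $|P(t)|\le(\operatorname{cap}F)^{-d}\max_F|P|$ for $t\in[0,1]$. This is Bernstein's lemma, since on $[0,1]\setminus F$ the Green function with pole at infinity is at most $-\log\operatorname{cap}F$.

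(P3) The maximum of $\prod_{i<l}|\tau_i-\tau_l|^{2/(j(j+1))}$ over $\tau_1,\dots,\tau_{j+1}\in F$ tends to $\operatorname{cap}F$ as $j\to\infty$.

Let $D_j(t)$ be the Gram determinant of $b,Mb,\dots,M^{j-1}b$. It is a polynomial of degree at most $j(j+1)$, and $D_j=(\rho_0\cdots\rho_{j-1})^2$.

**Lemma B.1:** For $t\in[0,1]$, convergence on $f_t$ is R-superlinear if and only if $D_j(t)^{1/(j(j+1))}\to0$.

**Proof:** The nonzero spectrum of $M(t)$ is bounded away from zero. At $t=0$ this follows from the closed range assumption. By (2.4), R-superlinear convergence is therefore equivalent to $\rho_j^{1/j}\to0$.

If this holds, then for each $a>0$ there is a constant $\Gamma_a$ with $\rho_i\le\Gamma_aa^i$ for all $i$. Hence $D_j\le\Gamma_a^{2j}a^{j(j-1)}$, which gives the stated limit. Conversely, $\rho_{j-1}\le\Lambda^{j-1-i}\rho_i$ for $i<j$, so $\rho_{j-1}^{2j}\le\Lambda^{j(j-1)}D_j$. This gives the other implication. ∎

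To prove (i), fix $a>0$ and let

$$E_l=\{t\in E:\ D_j(t)\le a^{j(j+1)}\text{ for all }j\ge l\}.$$

These sets are compact, and by Lemma B.1 they increase to $E$. By (P1), some $E_l$ has capacity at least $\tfrac12\operatorname{cap}E$. Then (P2) gives

$$D_j(t)^{1/(j(j+1))}\le\frac{2a}{\operatorname{cap}E},\qquad j\ge l,\quad 0\le t\le1 .$$

Since $a$ is arbitrary, Lemma B.1 proves (i).

To prove (ii), take a Leja sequence in $E$. That is, choose any $\tau_1\in E$, and let $\tau_{j+1}\in E$ attain

$$\beta_j=\max_{t\in E}\prod_{i\le j}|t-\tau_i| .$$

The $\beta_j$ are nonincreasing because $E\subset(0,1]$. Hence

$$\beta_j^{\,j}\le\beta_1\cdots\beta_j=\prod_{i<l\le j+1}|\tau_i-\tau_l| ,$$

and (P3) gives $\beta_j^{1/j}\to0$.

On $\ell^2$ let $M(t)$ be the symmetric tridiagonal operator with diagonal entries $3$ and $(i,i+1)$ entries $t-\tau_i$, and let $b(t)=e_1$. For $0\le t\le1$ the spectrum lies in $[1,5]$. Append one uncoupled coordinate on which $M(t)=t$ and $b(t)=0$. This does not affect the iterates, and the formulas of Property 2.2 now give a singular problem with closed range.

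The tridiagonal form gives

$$\rho_j(t)=\prod_{i\le j}|t-\tau_i| .$$

Applying (2.4) on $\ell^2$, we obtain $\|r_j(t)\|\le\beta_j$ for $t\in E$, whereas $\|r_j(0)\|\ge5^{-j}(\min E)^j$. ∎
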